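# Cluster Points and Cesari's Existence Theorem for Optimal Weak Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of Cesari's existence theorem for problems with distributed and boundary controls and a state equation in weak form. His hypotheses of compactness, closedness, convexity, Carathéodory regularity, and boundedness from below are retained. Property (Q) and all of its alternatives in that theorem are handled by one argument. The argument rests on the remark that an $L_1$-bounded sequence of finite-dimensional vector functions on a finite measure space approaches, in measure, the set of its own pointwise cluster points.

**Key Words.** Existence theorems, weak solutions, lower closure, cluster points, property (K), property (Q).

## 1. Introduction

This paper gives a new proof of Theorem 3.1 of Cesari (Ref. 1), including its alternate assumptions. The difficulty of that theorem lies in lower closure. One has $\zeta_k(t)\in\tilde Q(t,y_k(t))$, where the states $y_k$ converge to $y$, and must conclude that limits of convex combinations of the $\zeta_k(t)$ belong to $\tilde Q(t,y(t))$. The sets are unbounded and move with $k$, so their convexity is not enough. Cesari takes this step from Ref. 3 under property (Q), and from Refs. 4, 5 under the alternate assumptions.

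Three kinds of argument are known to us.

(a) Under property (Q), the lemmas of Mazur and Fatou suffice (Berkovitz, Ref. 6; Cesari, Ref. 3). This does not give the whole theorem, and (Q) fails in Examples 4.3 and 4.5 of Ref. 1.

(b) If the control set does not depend on the state, analytic conditions allow one to replace $y_k$ by $y$ with an error that is small in measure (Berkovitz, Ref. 7; Cesari and Suryanarayana, Ref. 8).

(c) Convexity and the closed graph property (K) are also known to suffice (Ioffe, Ref. 9; see also Refs. 10, 11). The proofs use an auxiliary superlinear term, truncation, Young measures, or the theorem of Komlós (Refs. 9–14). The elementary proof in Ref. 15 concerns finite continuous integrands and does not cover constraints of the present kind.

We show that argument (a) proves the whole theorem once a suitable subsequence has been chosen. Every bounded subsequence of $\zeta_k(t)$ approaches the set of cluster points of $\zeta_k(t)$. By Chebyshev's inequality, the distance to this set therefore tends to zero in measure, and hence almost everywhere along a subsequence (Lemma 3.1). Each of Cesari's alternatives serves only to place cluster points in $\tilde Q(t,y(t))$. The distance to this *fixed* convex set then tends to zero, and that property survives convex combinations.

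Thus a lemma of a few lines replaces the machinery in (c) and the separate theory in (b). We quote no theorem on lower closure, lower semicontinuity, or measurable selection. The simplification concerns the theorem with all its alternatives: under (Q) alone, Lemma 3.1 can be bypassed, and one is back to argument (a).

The Mazur–Fatou step comes from Refs. 3, 6, and the idea of comparing with the limit state in measure comes from Refs. 7, 8. It is known that a weak $L_1$ limit lies in the closed convex hull of the pointwise cluster points (Artstein, Ref. 16; see also Refs. 12, 14). Lemma 3.1 is an elementary counterpart of the support theorem for Young measures (Ref. 12). We have not seen it used in this way, although so simple a fact may well have been noticed.

## 2. The Optimization Problem and Its Weak State Equation

Let $G\subset E^\nu$ be a measurable set of finite Lebesgue measure $|G|$. The data on $G$ are sets $A(t)\subset E^s$ and $U(t,y)\subset E^m$, with graphs

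$$A=\{(t,y)\mid t\in G,\ y\in A(t)\},\qquad M=\{(t,y,u)\mid (t,y)\in A,\ u\in U(t,y)\},$$

and a function $\tilde f=(f_0,f):M\to E^1\times E^r$.

Let $\Gamma$ be a metric space with a finite complete measure $\mu$ for which the Borel sets are measurable. The corresponding data on $\Gamma$ are $B(\tau)\subset E^{s'}$, $V(\tau,\mathring y)\subset E^{m'}$, and $(g_0,g)$ with values in $E^1\times E^{r'}$. We use no property of $G$ that $\Gamma$ lacks. Every definition and lemma stated for $G$ therefore applies to $\Gamma$.

Let $1\le p\le\infty$ and $p^{-1}+q^{-1}=1$. The test functions $w=(w_1,w_2)$ form a normed space $W\subset (L_q(G))^r\times(L_q(\Gamma))^{r'}$ in which

$$\|w_1\|_q+\|w_2\|_q\le c_W\|w\|_W. \tag{1}$$

On a subset $S$ of a topological space $X$ there are three operators, possibly nonlinear:

$$\mathcal M:S\to(L_p(G))^s,\qquad \mathcal K:S\to(L_p(\Gamma))^{s'},\qquad \mathcal F:S\to W^*.$$

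The problem is to minimize

$$I[x,u,v]=I_1+I_2=\int_G f_0(t,\mathcal Mx,u)\,dt+\int_\Gamma g_0(\tau,\mathcal Kx,v)\,d\mu \tag{2}$$

over $x\in S$ and measurable $u,v$, subject to

$$(\mathcal Fx)w=\int_G f(t,\mathcal Mx,u)\cdot w_1\,dt+\int_\Gamma g(\tau,\mathcal Kx,v)\cdot w_2\,d\mu\quad\text{for all }w\in W, \tag{3}$$

$$\mathcal Mx(t)\in A(t),\qquad u(t)\in U(t,\mathcal Mx(t))\quad\text{a.e. in }G, \tag{4}$$

$$\mathcal Kx(\tau)\in B(\tau),\qquad v(\tau)\in V(\tau,\mathcal Kx(\tau))\quad\text{a.e. in }\Gamma. \tag{5}$$

For $(t,y)\in A$, put

$$\tilde Q(t,y)=\{(z^0,z)\mid z^0\ge f_0(t,y,u),\ z=f(t,y,u)\ \text{for some }u\in U(t,y)\}.$$

**Condition (C).** For every $\epsilon>0$ there is a closed subset $G_\epsilon$ of $G$, with $|G\setminus G_\epsilon|<\epsilon$, such that the parts of $A$ and $M$ lying over $G_\epsilon$ are closed and $\tilde f$ is continuous on the latter.

It follows that, for almost every $t$, the sections $A(t)$ and $M(t)$ are closed and $\tilde f(t,\cdot,\cdot)$ is continuous on $M(t)$.

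If $\xi:G\to E^n$ is measurable, the preimage of a Borel set under $t\mapsto(t,\xi(t))$ is measurable. Indeed, an open subset of $G\times E^n$ is a countable union of products of an open set and a rational ball. In particular, under (C), $\tilde f(t,y(t),u(t))$ is measurable whenever $y,u$ are measurable and $(t,y(t),u(t))\in M$ a.e.

**Condition (β).** There are $\psi\in L_1(G)$, $\psi\ge0$, and a constant $\gamma\ge0$ such that $f_0\ge-\psi(t)-\gamma|f|$ on $M$.

**Properties (K), (Q), (P), and (P′).** Fix $t$. The sets $\tilde Q(t,y)$ have property (K) if, for $y_j,y\in A(t)$,

$$y_j\to y,\quad \zeta_j\in\tilde Q(t,y_j),\quad \zeta_j\to\zeta\qquad\text{imply}\qquad\zeta\in\tilde Q(t,y).$$

They have property (Q) if, for all $y\in A(t)$,

$$\tilde Q(t,y)=\bigcap_{\epsilon>0}\operatorname{cl}\operatorname{co}\bigcup\{\tilde Q(t,y')\mid y'\in A(t),\ |y'-y|\le\epsilon\}.$$

Properties (P) and (P′) of Ref. 1 each have two parts. We need only their common part (P₂): for almost every $t$ and all large $N$, the sets $\tilde Q(t,y)\cap\{(z^0,z)\mid |z|\le N\}$ have property (Q).

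**Conditions (B) and (D).** These concern a sequence of measurable pairs $(y_k,u_k)$ such that $(t,y_k(t),u_k(t))\in M$ a.e. and $y_k\to y$ in measure. Under (C), the limit satisfies $y(t)\in A(t)$ a.e.

(B) The norms $\|u_k\|_1$ are bounded.

(D) The sets $U=U(t)$ do not depend on $y$, and
$$\delta_k(t)=\tilde f(t,y_k(t),u_k(t))-\tilde f(t,y(t),u_k(t))\to0\quad\text{in measure}.$$

## 3. Existence Theorem

The terminology is that of Ref. 1. A triple $(x,u,v)$, with $x\in S$ and $u,v$ measurable, is *admissible* if (3)–(5) hold and, along the triple, $f_0,g_0$ are in $L_1$ and $f,g$ are in $L_p$.

A class $\Omega$ of admissible triples is *closed* if it has the following property. Suppose that $(x_k,u_k,v_k)\in\Omega$, $x_k\to x\in S$, $I[x_k,u_k,v_k]\to a<\infty$, and some admissible triple with state $x$ has cost at most $a$. Then some triple of $\Omega$ with state $x$ has cost at most $a$.

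Fix $M_0$ so that $\Omega_0=\{(x,u,v)\in\Omega\mid I\le M_0\}$ is nonempty. As $(x,u,v)$ ranges over $\Omega_0$, the elements $x$, $f(\cdot,\mathcal Mx,u)$, and $g(\cdot,\mathcal Kx,v)$ describe sets that we call $\Lambda_0$, $Z$, and $\mathring Z$.

For an operator $\mathcal A$ on $S$, consider all sequences $x_k\in S$ with $x_k\to x\in X$. The operator

- is *closed on $S$* if $x\in S$ and $\mathcal Ax_k\to y$ imply $\mathcal Ax=y$;
- has the *closed graph property* if $\mathcal Ax_k\to y$ implies $x\in S$ and $\mathcal Ax=y$;
- has the *convergence property* if $\mathcal Ax_k$ always has a convergent subsequence.

For $\mathcal F$, convergence means pointwise convergence on $W$. For $\mathcal M$ and $\mathcal K$, it means strong convergence. Either $L_p$ or $L_1$ may be used here, since we need only that it implies convergence in measure. For $p=\infty$, weak convergence in $L_p$ may be read as weak-star convergence.

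We write (H\*) for the growth condition called (H) in Section 3 of Ref. 1.

(H\*) If $p=1$, for every $\epsilon>0$ there is a nonnegative $\phi_\epsilon\in L_1(G)$ with $|f|\le\phi_\epsilon(t)+\epsilon f_0$ on $M$. If $1<p<\infty$, there are a nonnegative $\phi_0\in L_1(G)$ and $b>0$ with $|f|^p\le\phi_0(t)+bf_0$ on $M$.

**Theorem 3.1.** *Existence of Optimal Weak Solutions.* Let $\Omega$ be a nonempty closed class of admissible triples. Assume the following.

(i) The data on $G$ and on $\Gamma$ satisfy (C) and (β).

(ii) The operators $\mathcal M,\mathcal K,\mathcal F$ are closed on $S$, at least one of them has the closed graph property, and $\mathcal M,\mathcal K$ have the convergence property.

(iii) The set $\Lambda_0$ is relatively sequentially compact in $X$, and $Z,\mathring Z$ are relatively sequentially weakly compact in $L_p$.

(iv) For almost every $t$, the sets $\tilde Q(t,y)$, $y\in A(t)$, are closed and convex. Moreover, either they have property (K) for almost every $t$, or $(\mathcal Mx_k,u_k)$ satisfies (B) or (D) along every minimizing sequence in $\Omega_0$ for which $\mathcal Mx_k$ converges.

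(v) The analogue of (iv) holds on $\Gamma$, possibly with a different alternative.

Then $I$ attains its minimum on $\Omega$. On either space, or on both, (H\*) may replace (β) together with the compactness of the corresponding set $Z$ or $\mathring Z$.

**Alternate Assumptions.** Every case allowed in Ref. 1 falls under (iv).

*Property (Q).* The defining formula shows that $\tilde Q(t,y)$ is closed and convex and contains every limit $\zeta$ occurring in (K).

*Properties (P) and (P′).* By (P₂), the set $\tilde Q(t,y)$ is an increasing union of convex sets, and so is convex. A convergent sequence $\zeta_j$ stays in one slab $|z|\le N$, so (P₂) gives (K). Taking $y_j=y$ gives closedness.

*Controls bounded in norm.* This gives (B). The growth-type conditions (G) and (H) of Ref. 2 include a bound on the controls in a Lebesgue norm, so they also give (B).

*The Lipschitz-type condition (F).* Here $U=U(t)$ and $|\delta_k|\le\Phi(t,u_k)\,h(|y_k-y|)$, where $h\ge0$ is nondecreasing, $h(0+)=0$, and $\|\Phi(\cdot,u_k)\|_1\le c$. Condition (D) follows by letting $k\to\infty$ and then $N\to\infty$ in

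$$|\{|\delta_k|>\epsilon\}|\le c/N+|\{h(|y_k-y|)>\epsilon/N\}|.$$

In the cases (F), (G), (H), Ref. 1 leaves closedness and convexity of the sets implicit. Example 4.2 shows that neither can be deleted from (iv).

**Remark 3.1.** Ref. 1 takes (C), (F), (G), (H) from Ref. 2 without restating them. We have not been able to consult Ref. 2, and we use these conditions in their customary form (cf. Ref. 10). Nothing depends on the exact wording of the last three, since Section 2 of Ref. 1 introduces them as sufficient conditions for (D).

Besides elementary integration theory and the boundedness of weakly convergent sequences, the proof uses two textbook results (Ref. 17).

*Mazur's lemma.* If $\xi_k\to\xi$ weakly in a normed space, then, for every $k$, the point $\xi$ is a norm limit of finite convex combinations of the $\xi_j$, $j\ge k$.

*The Dunford–Pettis theorem.* On a finite measure space, a subset of $L_1$ is relatively sequentially weakly compact if and only if it is bounded and equiabsolutely integrable.

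**Lemma 3.1.** *Approach to the Cluster Set.* Let $\xi_k$ be a bounded sequence in $(L_1(G))^n$, and let $L(t)\subset E^n$ be the set of cluster points of $\xi_k(t)$. Then

$$d_k(t)=\operatorname{dist}(\xi_k(t),L(t))\to0\quad\text{in measure},$$

where the distance to the empty set is $+\infty$.

**Proof.** The function $d_k=\liminf_j|\xi_k-\xi_j|$ is measurable. Fix $\epsilon,N>0$, and let $D_k=\{d_k>\epsilon,\ |\xi_k|\le N\}$. No $t$ lies in infinitely many $D_k$: the corresponding points $\xi_k(t)$ would have a cluster point, which would belong to $L(t)$ and be at distance at least $\epsilon$ from $L(t)$. Since $|G|<\infty$, it follows that $|D_k|\to0$. Now let $k\to\infty$ and then $N\to\infty$ in

$$|\{d_k>\epsilon\}|\le|D_k|+\|\xi_k\|_1/N.\qquad\square$$

The next statement is Filippov's implicit function lemma (cf. Ref. 18). We include the standard proof by nested cubes, which goes back to the selection method of Ref. 19.

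**Lemma 3.2.** *Choice of a Control.* Assume (C). Let $y,\eta,z$ be measurable, with $y(t)\in A(t)$ and $(\eta(t),z(t))\in\tilde Q(t,y(t))$ a.e. Then there is a measurable $u$ such that, a.e.,

$$u(t)\in U(t,y(t)),\qquad f_0(t,y(t),u(t))\le\eta(t),\qquad f(t,y(t),u(t))=z(t). \tag{6}$$

**Proof.** For almost every $t$, the set $U^*(t)$ of values $u(t)$ allowed by (6) is nonempty and closed. Let $C\subset E^m$ be a compact cube. By (C) and the compactness of $C$, the set

$$\{(t,y,z^0,z)\mid t\in G_\epsilon;\ (t,y,u)\in M,\ f_0(t,y,u)\le z^0,\ f(t,y,u)=z\text{ for some }u\in C\}$$

is closed. Take its preimage under $t\mapsto(t,y(t),\eta(t),z(t))$, for $\epsilon=1,1/2,1/3,\dots$. This shows that $\{t\mid U^*(t)\cap C\ne\emptyset\}$ is measurable.

Enumerate the closed dyadic cubes. Let $C_0(t)$ be the first cube of side $1$ that meets $U^*(t)$. Let $C_{n+1}(t)$ be the first cube of side $2^{-n-1}$ that is contained in $C_n(t)$ and meets $U^*(t)$. By induction, the centers of these cubes are measurable functions of $t$. They converge to a point $u(t)$ of the closed set $U^*(t)$. $\square$

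**Lemma 3.3.** *Lower Closure.* Assume (C) and (β), and let the sets $\tilde Q(t,y)$ be closed and convex for almost every $t$. Let $y_k,u_k$ be measurable, with $(t,y_k(t),u_k(t))\in M$ a.e., and let $\zeta_k=(\eta_k,z_k)=\tilde f(\cdot,y_k,u_k)$ be integrable. Suppose that

$$y_k\to y\ \text{in measure},\qquad z_k\to z\ \text{weakly in }L_1,\qquad\int_G\eta_k\,dt\to a\in E^1.$$

Suppose also that (K) holds for almost every $t$, or that (B) or (D) holds. Then there is a measurable $u$ such that $(t,y(t),u(t))\in M$ and $f(t,y(t),u(t))=z(t)$ a.e., and such that $f_0(\cdot,y,u)$ is integrable, with integral at most $a$.

**Proof.** Pass to a subsequence along which $y_k\to y$ a.e. and, in case (D), $\delta_k\to0$ a.e. Then $y(t)\in A(t)$ a.e., and we write $Q_t=\tilde Q(t,y(t))$. By the Dunford–Pettis theorem, we may also assume that $|z_k|\to\rho$ weakly in $L_1$. By (β), the functions $\eta_k+\psi+\gamma|z_k|$ are nonnegative. Their integrals are bounded, so $\zeta_k$ is bounded in $L_1$.

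*Step 1. Choice of a subsequence.* The following statements hold for almost every $t$.

- In case (K), every cluster point of $\zeta_k(t)$ is in $Q_t$, because $\zeta_k(t)\in\tilde Q(t,y_k(t))$.
- In case (D), the same is true, because $\zeta_k(t)-\delta_k(t)\in Q_t$ and $Q_t$ is closed.
- In case (B), every cluster point $(\zeta,u)$ of $(\zeta_k(t),u_k(t))$ satisfies $u\in U(t,y(t))$ and $\zeta=\tilde f(t,y(t),u)\in Q_t$, by (C).

Apply Lemma 3.1 to $\xi_k=\zeta_k$ in the first two cases, and to $\xi_k=(\zeta_k,u_k)$ in the third. In each case $\operatorname{dist}(\zeta_k(t),Q_t)\le d_k(t)$ a.e. Passing to a subsequence along which $d_k\to0$ a.e., we obtain

$$\operatorname{dist}(\zeta_k(t),Q_t)\to0\quad\text{a.e.} \tag{7}$$

*Step 2. Convex combinations.* By Mazur's lemma, there are finite convex combinations $(\bar\eta_k,\bar z_k,\bar\rho_k)$ of the triples $(\eta_j,z_j,|z_j|)$, $j\ge k$, such that

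$$\|\bar z_k-z\|_1+\|\bar\rho_k-\rho\|_1\le2^{-k}.$$

Thus $\bar z_k\to z$ and $\bar\rho_k\to\rho$ a.e., while $\int\bar\eta_k\,dt\to a$. Put $\eta=\liminf\bar\eta_k$. Fatou's lemma, applied to $\bar\eta_k+\psi+\gamma\bar\rho_k\ge0$, shows that $\eta\in L_1$ and $\int\eta\,dt\le a$.

The distance to a convex set is a convex function. Hence (7) gives

$$\operatorname{dist}\big((\bar\eta_k(t),\bar z_k(t)),Q_t\big)\le\sup_{j\ge k}\operatorname{dist}(\zeta_j(t),Q_t)\to0\quad\text{a.e.}$$

For almost every $t$, the point $(\eta(t),z(t))$ is a cluster point of $(\bar\eta_k(t),\bar z_k(t))$, and therefore lies in the closed set $Q_t$.

Lemma 3.2 now provides $u$. By (β) and (6),

$$-\psi-\gamma|z|\le f_0(\cdot,y,u)\le\eta,$$

which gives the integrability and the bound. $\square$

**Proof of Theorem 3.1.** What remains is the direct method, as in Ref. 1. Let $i=\inf_\Omega I$, and take a minimizing sequence $(x_k,u_k,v_k)$ in $\Omega_0$. By (ii) and (iii), we may assume that

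$$x_k\to x\ \text{in }X,\qquad\mathcal Mx_k\to y,\quad\mathcal Kx_k\to\mathring y\ \text{ strongly},$$

$$f(\cdot,\mathcal Mx_k,u_k)\to z,\qquad g(\cdot,\mathcal Kx_k,v_k)\to\mathring z\quad\text{weakly in }L_p.$$

The measures are finite, so the last two sequences also converge weakly in $L_1$ and are bounded there. By (β), both $I_1$ and $I_2$ are bounded below along the sequence. Their sum is at most $M_0$, so both are bounded. We may assume that they converge to finite limits $a_1,a_2$, and then $a_1+a_2=i$.

By (1), the formula

$$\ell(w)=\int_Gz\cdot w_1\,dt+\int_\Gamma\mathring z\cdot w_2\,d\mu$$

defines an element of $W^*$. By (3), $(\mathcal Fx_k)w\to\ell(w)$ for all $w\in W$. Thus all three operators converge along $x_k$. One of them has the closed graph property, so $x\in S$. All are closed on $S$, so

$$\mathcal Mx=y,\qquad\mathcal Kx=\mathring y,\qquad\mathcal Fx=\ell.$$

Apply Lemma 3.3 on $G$ and on $\Gamma$. It gives controls $u,v$ that satisfy (4) and (5), have integrable costs, and obey

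$$f(\cdot,\mathcal Mx,u)=z,\qquad g(\cdot,\mathcal Kx,v)=\mathring z,\qquad I[x,u,v]\le a_1+a_2=i.$$

The identity $\mathcal Fx=\ell$ is now (3), and $z,\mathring z\in L_p$. Hence $(x,u,v)$ is admissible. Since $\Omega$ is closed, it contains a triple of cost at most $i$, and this triple is a minimizer.

For the last assertion, suppose that (H\*) holds on $G$; the argument on $\Gamma$ is the same. Then $f_0\ge-\psi$, with $\psi=\phi_1$ or $\psi=\phi_0/b$, which gives (β). The term $I_2$ is bounded below on $\Omega_0$, either by (H\*) on $\Gamma$ or by (β) and the boundedness of $\mathring Z$. Hence $\int_G(f_0+\psi)\,dt\le c$ on $\Omega_0$ for some constant $c$.

If $1<p<\infty$, it follows that $Z$ is bounded in the reflexive space $L_p$. If $p=1$, then

$$\int_E|z|\,dt\le\int_E\phi_\epsilon\,dt+\epsilon c$$

for all $z\in Z$, all measurable $E\subset G$, and all $\epsilon>0$, so the Dunford–Pettis theorem applies. In both cases, $Z$ has the compactness required in (iii). $\square$

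## 4. Examples

**Example 4.1.** The extraction in Step 1 is needed for (7). Take

$$G=[0,1),\qquad A(t)=U=E^1,\qquad f_0=0,\qquad f=(u,yu).$$

This is a reduced form of Example 4.3 of Ref. 1. The sets $\tilde Q(y)=\{(z^0,z^1,z^2)\mid z^0\ge0,\ z^2=yz^1\}$ are convex and have property (K). Property (Q) fails at $y=0$, since $(0,0,1)\notin\tilde Q(0)$ is the midpoint of the points $(0,\pm1/\epsilon,1)\in\tilde Q(\pm\epsilon)$.

Let $J_k$, $k\ge2$, be consecutive intervals of length $1/(k\log k)$, taken modulo $1$. Put $y_k=1/k$ and $u_k=k\chi_{J_k}$. Then $z_k=(k,1)\chi_{J_k}\to0$ in $L_1$, and

$$\operatorname{dist}(\zeta_k(t),\tilde Q(0))=\chi_{J_k}(t).$$

This distance tends to zero in measure. It tends to zero at no point, because the lengths have a divergent sum.

**Example 4.2.** None of the three requirements in (iv) can be omitted. Take $G=[0,1]$, $A(t)=E^1$, $p=2$, $W=L_2(G)$, and no boundary terms. Let $\Omega$ consist of all admissible pairs. In each case below, (i)–(iii) hold, and the infimum is $0$ and is not attained.

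(a) Let $X=S=[0,1]$, let $\mathcal Mx$ be the constant function $x$, and let $\mathcal F=0$, $f=0$, $U=E^1$, $f_0=e^u$. The sets $\tilde Q$ are convex and (D) holds, but the sets are not closed.

(b) Keep these data, but take $f_0=y^2+(1-yu)^2$. The least cost is $x^2$ for $x>0$ and $1$ for $x=0$. The sets $\tilde Q$ are closed half-lines, but (K), (B), and (D) all fail.

(c) Let $X=S$ be the set of $1$-Lipschitz functions with $x(0)=0$, with the uniform metric. Take $\mathcal Mx=x$, $(\mathcal Fx)w=\int x'w\,dt$, $U=\{-1,1\}$, $f=u$, $f_0=y^2$. The sets $\tilde Q$ are closed, and (K), (B), (D) hold, but the sets are not convex.

**Example 4.3.** The same two steps prove Ioffe's semicontinuity theorem (Ref. 9) for nonnegative integrands. Let $\varphi(t,y,z)\in[0,+\infty]$ be product measurable, lower semicontinuous in $(y,z)$, and convex in $z$. Suppose that $y_k\to y$ in measure, $z_k\to z$ weakly in $L_1$, and the integrals of $\eta_k=\varphi(\cdot,y_k,z_k)$ tend to a finite limit $a$.

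The epigraphs of $\varphi(t,y,\cdot)$ are closed and convex and have property (K). Use them in place of $\tilde Q(t,y)$ in the proof of Lemma 3.3. This gives $\eta\ge\varphi(\cdot,y,z)$ with $\int\eta\,dt\le a$, and hence $\int\varphi(t,y,z)\,dt\le a$. Neither (C) nor Lemma 3.2 is needed.
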